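\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Learning hidden clusters in random sparse Gaussian graphical models
from fewer samples than the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

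\begin{abstract}
A Gaussian graphical model on $n$ variables has a hidden clustering structure when the nonzero off-diagonal entries of its precision matrix take only $K$ values. We determine how many samples are needed to learn these values and their frequencies in a well-conditioned random model. The off-diagonal entries are i.i.d., centered and of size $O(d^{-1/2})$, the expected degree is at most $d$, and the diagonal is an unknown nuisance of additive form. We assume $A\log n\le d\le n/2$ for a large constant $A$. For fixed $K\ge2$ and $m\le d/A$ samples, the minimax Wasserstein error is of order $\min\{1,(d^{1-1/K}/m)^{1/2}\}$. The critical sample size $d^{1-1/K}$ is independent of $n$, and it is polynomially smaller than the order $d$ needed to test any one entry. The $r$th moment of the entries becomes estimable at $m\asymp d^{1-2/r}$. For $r\ge3$ and a standardized diagonal, we also find the exact limiting error of the best test at this sample size.
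\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the statistical question behind the optimization problem
\begin{equation}\label{eq:sdp}
\min_{X\succ0}\ \ C\bullet X-\log\det X+\rho\sum_{i<j}|X_{ij}|+\lambda\sum_{i<j}\sum_{s<t}|X_{ij}-X_{st}|,
\end{equation}
where $C$ is the sample covariance matrix of $m$ Gaussian observations in $\R^n$. Lin et al.~\cite{LSTW} proposed \eqref{eq:sdp} for sparse precision matrices whose off-diagonal entries fall into a few unknown clusters of equal values. These are colored graphical models \cite{HL} with a hidden coloring of the edges. Namchaisiri et al.~\cite{NLY} developed a dual spectral projected gradient method for \eqref{eq:sdp}, and solved instances generated from random sparse precision matrices with $n$ up to $4000$. We ask how many observations are needed, by any method, to find the number of clusters, their values and their sizes.

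The model \eqref{eq:sdp} reads the clusters off an estimate of the whole matrix, and the available theory does the same. Graczyk et al.~\cite{GKNW} proved pattern recovery for polyhedral penalties under an irrepresentability condition, and Hejn\'y et al.~\cite{Hejny} derived the limiting pattern of graphical SLOPE for fixed $n$. When the graph has degree $d$ and the entries have size $d^{-1/2}$, recovering the graph alone takes of order $d\log n$ observations in the worst case \cite{WWR}; see also \cite{Eldan,MVL}. If $m=o(d)$, then no entry can be tested better than by guessing, even when all the other entries are known (Remark~\ref{rem:entry}).

On the other hand, some aggregate features of a covariance matrix can be learned from far fewer observations than the matrix itself. Examples are its distance from the identity \cite{CaiMa}, quadratic functionals \cite{FRW}, and its spectrum, which Kong and Valiant~\cite{KV} estimated from a sublinear sample. The clusters are not determined by the spectrum. They are also a feature of the \emph{inverse} of the covariance matrix, while $C$ has rank $m\ll n$.

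We show that the clusters can nevertheless be learned when they are placed at random. We work throughout under Assumption~\ref{ass}. Each off-diagonal entry is zero with probability $1-d/n$ and otherwise equals $\theta/\sqrt d$, where $\theta$ is drawn from an unknown centered law $\pi$ on $[-\kappa,\kappa]$, $\kappa<1/2$. The entries are independent, $A\log n\le d\le n/2$, and the diagonal belongs to an additive family of nuisance parameters. The atoms of $\pi$ give the cluster values and its weights give the cluster sizes. In this model, for $m\le d/A$, we obtain the following results.
\begin{itemize}
\item We give a method (Algorithm~\ref{alg}) that estimates the $r$th moment of $\pi$, for fixed $r$, with error $O(d^{-1}(d/m)^{r/2})$ in $O(n^2m)$ operations (Theorem~\ref{thm:moments}).
\item For a fixed number $K\ge2$ of nonzero clusters, the minimax error in the Wasserstein distance is of order
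\[
\min\Big\{1,\ \big(d^{1-1/K}/m\big)^{1/2}\Big\},
\]
and of order $\min\{1,d^{K-1}/m^K\}$ if the clusters are separated (Theorem~\ref{thm:minimax}). For instance, two clusters can be learned once $m\gg\sqrt d$, which may be far below $\log n$.
\item The critical sample size for testing whether there are at most $K$ nonzero clusters is $d^{1-1/(K+1)}$. Without a clustering structure, $d^{1-a}$ observations do not suffice to learn $\pi$ for any fixed $a>0$ (Corollary~\ref{cor:test}).
\item For a standardized diagonal and two laws that first differ in a moment of order $r\ge3$, we find the limit of the optimal testing error at the critical sample size. A simplified form of our moment statistic attains it (Theorem~\ref{thm:exact}).
\end{itemize}

The passage from moments to atoms, and the use of moment-matching pairs in lower bounds, come from the theory of finite mixtures, in particular from Wu and Yang~\cite{WY}; see also \cite{HK}. That theory starts from independent noisy observations of the draws from $\pi$. Here no such observations exist, since every sample covariance depends on all the entries of $X$. The work lies in passing through the matrix inverse in both the upper and the lower bound. For the latter we use Lindeberg's replacement method \cite{Chatterjee}. Adding the errors of the individual replacements gives the wrong exponent, so we prove that these errors are nearly orthogonal.

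Section~\ref{sec:method} describes the model and the method, and Section~\ref{sec:error} bounds the error of the method. Section~\ref{sec:complexity} proves the lower bounds and determines the sample complexity. Section~\ref{sec:exact} treats the critical sample size, and Section~\ref{sec:conclusion} closes with open questions.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_{L^k}$ for the norm of a random variable. The letters $e,e'$ denote unordered pairs of distinct indices, and $\Sigma_e$ is the $2\times2$ principal submatrix of $\Sigma$ on $e$. The Wasserstein and total variation distances are $W_1$ and $\TV$, and $\Phi$ is the standard normal distribution function.

We fix $\kappa\in(0,1/2)$. Let $\cP$ be the set of probability measures on $[-\kappa,\kappa]$ with mean zero, and let $\cP_K$ consist of those supported on $0$ and at most $K$ other points. The $r$th moment of $\pi$ is $\mu_r=\mu_r(\pi)$. We put
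\[
p:=d/n,\qquad \delta_r:=d^{-1}(d/m)^{r/2},\qquad \beta:=4/(1-2\kappa).
\]
Thus $\delta_r\to0$ exactly when $m/d^{1-2/r}\to\infty$. The integer $R\ge3$ is the highest order of a moment to be estimated. The notation $\lesssim$, $\asymp$ and $O(\cdot)$ hides constants that depend only on $\kappa$ and $R$, unless stated otherwise, and $A$ is a sufficiently large constant of this kind.

\section{A new moment-based method}\label{sec:method}

The following assumption is in force in the rest of the paper.

\begin{assumption}\label{ass}
The precision matrix $X$ and the observations satisfy the following conditions.
\begin{itemize}
\item[\rm(i)] $A\log n\le d\le n/2$.
\item[\rm(ii)] The entries $x_e=X_{ij}$, $e=\{i,j\}$, are independent. Each is $0$ with probability $1-p$, and otherwise is $\theta/\sqrt d$ with $\theta\sim\pi\in\cP$.
\item[\rm(iii)] $X_{ii}=D_i+\sum_{j\ne i}\psi(X_{ij})$, where the $D_i\in[1,2]$ are deterministic and $\psi$ is measurable with $0\le\psi(t)\le t^2$.
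\item[\rm(iv)] Given $X$, the observations $y^1,\dots,y^m$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma=X^{-1}$.
\end{itemize}
The numbers $\kappa$ and $d$ are known, while $\pi$, $D$, $\psi$ and $X$ are unknown.
\end{assumption}

Since $\pi$ may have an atom at zero, $d$ is only an upper bound on the expected degree. The centering and the bound on $\kappa$ keep $X$ well conditioned. Two choices of the diagonal appear in the lower bounds. The \emph{unit-diagonal model} has $D_i=1$ and $\psi=0$. The \emph{standardized model} has
\begin{equation}\label{eq:bethe}
D_i=1,\qquad \psi(t)=\tfrac12\big(\sqrt{1+4t^2}-1\big).
\end{equation}
In the latter case $X$ is a weighted Bethe Hessian \cite{SKZ}, and the variances $\Sigma_{ii}$ are close to one (Lemma~\ref{lem:bethe}).

Let $\Theta$ be the off-diagonal part of $X$. Let $\cG$ be the event that $\|\Theta\|_{\rm op}\le\kappa+1/2$ and each row of $\Theta$ has at most $2d$ nonzero entries. By \cite[Section~4]{LvHY}, a symmetric matrix with independent centered entries bounded by $\sigma_*$, whose variances sum to at most $\sigma^2$ in each row, has norm above $2(1+\varepsilon)\sigma+t$ with probability at most $n\exp(-c_\varepsilon t^2/\sigma_*^2)$. Together with Chernoff's bound, this gives $\PP(\cG^c)\le2ne^{-cd}$. On $\cG$, the rows of $\Theta$ have norm at most one, and the eigenvalues of $X$ lie in $[2/\beta,4]$.

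To define (iv) for every outcome, we project the eigenvalues of $X$ onto $[1/\beta,5]$ before inverting. On $\cG$ this has no effect, even after one entry $x_e$ is changed. By (i), $\PP(\cG^c)$ is below any prescribed power of $1/n$ when $A$ is large. The functions of $X$ that we average are polynomially bounded in $n$. Hence the contribution of $\cG^c$ is absorbed in our error terms, and we do not display it.

The method rests on the off-diagonal entry $\omega_e$ of $\Sigma_e^{-1}$, which depends only on the law of two of the variables. We will see that $\omega_e$ is close to $x_e$ minus an independent variable whose cumulants of order at least four are negligible. The powers of $\omega_e$ have nearly unbiased estimators. Each of these is very noisy, but their errors are nearly orthogonal across the pairs $e$.

For a centered random variable, we call $nd^{r/2-1}$ times its $r$th moment or cumulant the \emph{scaled} moment or cumulant. The scaled moments of $x_e$ are the $\mu_r$. In general, the scaled moments are obtained from the scaled cumulants $c=(c_2,\dots,c_R)$ by
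\[
\cB_r(c):=\sum_{\mathcal Q}p^{|\mathcal Q|-1}\prod_{J\in\mathcal Q}c_{|J|},\qquad 2\le r\le R,
\]
where $\mathcal Q$ runs over the partitions of $\{1,\dots,r\}$ without singletons. The map $\cB$ and its inverse are triangular polynomial maps with bounded coefficients. We also define
\begin{equation}\label{eq:pop}
U_r:=\frac{d^{r/2-1}}{n}\sum_{i\ne j}\Big(\frac{-\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}}\Big)^r,\qquad
a_2:=\frac1n\tr\Sigma^2,\qquad a_3:=\frac1n\sum_i\Sigma_{ii}^3 .
\end{equation}

\begin{algorithm}[ht]
\caption{A moment-based method for estimating $\pi$}\label{alg}
\begin{description}
\item[Initialization.] Choose $R$ and a sufficiently large constant $L=L(\kappa,R)$. Split the observations into the first $m_1=\lfloor m/2\rfloor$ and the remaining $m_2$.

\item[Step 1.] For $r=2,\dots,R$, let $w_i^{(r)}:=\prod_{l=1}^r(m_1-2l)\big/\big(\sum_{s\le m_1}(y_i^s)^2\big)^r$. Let $H^{(r)}_{ij}$ be the average of $\prod_{s\in J}y_i^sy_j^s$ over the $r$-element sets $J\subset\{m_1+1,\dots,m\}$. Set
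\[
\hat u_r:=(-1)^r\frac{d^{r/2-1}}n\sum_{i\ne j}w_i^{(r)}w_j^{(r)}H^{(r)}_{ij}.
\]

\item[Step 2.] Let $\hat a_2$ be the average of $\langle y^s,y^{s'}\rangle^2/n$ over $s\ne s'$, and let $\hat a_3:=\sum_i(y_i^1)^6/(15n)$. Project $\hat a_2$, $\hat a_3$ and each $\hat u_r$ onto $[-L,L]$.

\item[Step 3.] Let $\hat c:=\cB^{-1}(\hat u)$. Let $\tilde c_2$ be the nonnegative root of $v+\hat a_2v^2=\max\{\hat c_2,0\}$. Let $\tilde c_3:=\hat c_3+d^{-1/2}\hat a_3\hat c_3^2$, and $\tilde c_r:=\hat c_r$ for $r\ge4$. Set $\hat\mu:=\cB(\tilde c)$.

\item[Step 4.] Return a law $\hat\pi$ that minimizes $\max_{2\le r\le R}|\mu_r(\hat\pi)-\hat\mu_r|$ over the class under consideration.
\end{description}
\end{algorithm}

\begin{remark}[Cost of Algorithm~\ref{alg}]
Each $H_{ij}^{(r)}$ is a normalized elementary symmetric polynomial in $m_2$ numbers, so Steps 1--3 take $O(n^2m)$ operations. This is the order of the cost of forming $C$ directly. The size of the problem in Step 4 does not depend on $n$.
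\end{remark}

\section{Error Analysis}\label{sec:error}

In this section, we first study the quantities \eqref{eq:pop} as functions of $X$, and then the sampling error. We begin with the decomposition of $\omega_e$.

Fix $e=\{i,j\}$, and let $b,b'\in\R^{n-2}$ be the columns $i,j$ of $X$ restricted to the other indices. Let $Y$ be the matrix built as in Assumption~\ref{ass} from the entries among these $n-2$ indices alone, with its eigenvalues projected onto $[1/\beta,5]$. Put
\[
G_0:=Y^{-1},\qquad q_e:=b^\top G_0b',\qquad \lambda_k:=(d^{1-k/2}/n)^{1/k}.
\]
Then $x_e$, $b$, $b'$ and $G_0$ are independent, and $\|x_e\|_{L^k}\le\lambda_k$.

\begin{lemma}[Two-variable marginals]\label{lem:pair}
For $2\le k\le2R$,
\[
\|q_e\|_{L^k}\lesssim\lambda_k,\qquad \|\ind_{\cG}(\omega_e-x_e+q_e)\|_{L^k}\lesssim\lambda_k/d .
\]
Moreover, for such $k$, for $i\ne j$ and for $2\le r\le R$,
\begin{equation}\label{eq:entries}
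\E|\Sigma_{ij}|^k\lesssim \frac{d^{1-k/2}}n,\qquad \E\Big(\sum_{l\ne i}|\Sigma_{il}|^r\Big)^2\lesssim d^{2-r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi$ and $\Psi'$ be the diagonal matrices with entries $\psi(b_l)$ and $\psi(b'_l)$. They are positive semidefinite and have spectral norm at most $1/d$. For a fixed vector $h$, Jensen's inequality gives $\E(\sum_lh_l^2b_l^2)^{k/2}\le\|h\|^k\lambda_k^k$. By the Marcinkiewicz--Zygmund inequality and $\psi(b_l)\le d^{-1/2}|b_l|$, it follows that
\begin{equation}\label{eq:mz}
\|h^\top b\|_{L^k}\lesssim\|h\|\lambda_k,\qquad \big\|\,\|\Psi h\|\,\big\|_{L^k}\le\|h\|\lambda_k .
\end{equation}
The same holds for $b'$ and $\Psi'$. Conditioning on $h=G_0b'$ gives the bound on $q_e$.

Let $G:=(Y+\Psi+\Psi')^{-1}$, $G_1:=(Y+\Psi)^{-1}$ and $G_2:=(Y+\Psi')^{-1}$. On $\cG$, the Schur complement formula gives $\omega_e=x_e-b^\top Gb'$. By the resolvent identity,
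\begin{align*}
b^\top Gb'-q_e={}&\big((G_1-G_0)b\big)^\top b'+b^\top(G_2-G_0)b'\\
&-\big((G_1-G_0)b\big)^\top\Psi'Gb'+b^\top G_0\Psi'G\Psi G_2b' .
\end{align*}
Recall that $\|b\|,\|b'\|\le1$ on $\cG$. The vector $(G_1-G_0)b$ is independent of $b'$ and has norm $O(\|b\|/d)$. Hence \eqref{eq:mz} bounds the first and third terms by $O(\lambda_k/d)$ in $L^k$ on $\cG$. The second term is symmetric to the first. The fourth is $O(\|\Psi G_2b'\|/d)$, where $G_2b'$ is independent of $b$, so \eqref{eq:mz} applies again.

Finally,
\begin{equation}\label{eq:omega}
\omega_e=-\Sigma_{ij}/(\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2),
\end{equation}
so $|\Sigma_{ij}|\asymp|\omega_e|$. This proves the first part of \eqref{eq:entries}. Since the rows of $\Sigma$ have bounded norm, $(\sum_{l\ne i}|\Sigma_{il}|^r)^2\lesssim\sum_{l\ne i}|\Sigma_{il}|^{2r-2}$, which proves the second part.
\end{proof}

Next, we record the effect of changing one entry. Let $B_e(t)$ be the matrix that equals $\left(\begin{smallmatrix}\psi(t)&t\\t&\psi(t)\end{smallmatrix}\right)$ on the block $e$ and vanishes elsewhere. We identify matrices supported on this block with $2\times2$ matrices. Replacing $x_e$ by $t$ adds $E=B_e(t)-B_e(x_e)$ to $X$. On $\cG$, the new covariance matrix is
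\begin{equation}\label{eq:update}
\Sigma'=\Sigma-\Sigma T\Sigma,\qquad T:=E(I+\Sigma_eE)^{-1}.
\end{equation}
If $x_e=0$, the off-diagonal entry of $T$ is $t+O(t^2)$ and its diagonal entries are $O(t^2)$.

Let $t$ be an independent copy of $x_e$, so that $\E t=0$, $\E t^2\le1/n$ and $\E t^4\le1/(nd)$. Since $\PP(x_e=0)\ge1/2$, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var F(\Sigma)\le2\sum_e\E\big[\ind_{\{x_e=0\}}\big(F(\Sigma')-F(\Sigma)\big)^2\big].
\end{equation}

\begin{lemma}[Concentration]\label{lem:var}
The variances of $a_2$, $a_3$ and $U_r$, $2\le r\le R$, are $O(1/(nd))$.
\end{lemma}

\begin{proof}
Let $F(\Sigma):=\sum_{i\ne j}(\Sigma_{ij}/(\Sigma_{ii}\Sigma_{jj}))^r$. We have to show that $\Var F\lesssim nd^{1-r}$. For $e=\{k,l\}$ with $x_e=0$, put $\Xi:=\Sigma'-\Sigma$, so that $\|\Xi\|\lesssim|t|$. Write
\[
F(\Sigma')-F(\Sigma)=\nabla F\bullet\Xi+\varepsilon_e .
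\]

Let $Z:=\Sigma(\nabla F)\Sigma$. The off-diagonal entries of $\nabla F$ are $O(|\Sigma_{ij}|^{r-1})$, and its diagonal entries are $O(\sum_{j\ne i}|\Sigma_{ij}|^r)$. Thus $\E\|Z\|^2\lesssim nd^{2-r}$ by \eqref{eq:entries}. The linear term equals $-Z\bullet T=O(|t||Z_{kl}|+t^2|Z_{kk}|+t^2|Z_{ll}|)$. Its contribution to \eqref{eq:ES} is therefore
\[
O\big((n^{-1}+d^{-1})\,\E\|Z\|^2\big)=O(nd^{1-r}).
\]

For the remainder, define $Q_{ij}:=|\Sigma_{ij}|^{r-2}$ for $i\ne j$, and $Q_{ii}:=\sum_{j\ne i}|\Sigma_{ij}|^r$. Taylor's formula, applied to each summand of $F$, gives
\[
|\varepsilon_e|\lesssim|t|^r+\sum_{i,j}Q_{ij}\Xi_{ij}^2 .
\]
If $r=2$, this is $O(t^2)$, and it contributes $O(n/d)$ to \eqref{eq:ES}.

Let $r\ge3$, and put $P_{ij}:=\Sigma_{ij}^2$. The row sums of $P$ are bounded, so $\|P\|_{\rm op}\lesssim1$. Substituting $\Xi=-\Sigma T\Sigma$, we obtain
\[
|\varepsilon_e|\lesssim|t|^r+t^2(PQP)_{kl}+t^4(PQP)_{kk}+t^4(PQP)_{ll}.
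\]
By \eqref{eq:entries}, $\E\|Q\|^2\lesssim nd^{3-r}$. Since $|t|\le d^{-1/2}$ and $\PP(t\ne0)\le p$, the remainder contributes
\[
O\Big(p\big(n^2d^{-r}+(d^{-2}+nd^{-4})\,nd^{3-r}\big)\Big)=O(nd^{1-r}).
\]

For $F=\tr\Sigma^2$ and $F=\sum_i\Sigma_{ii}^3$ we have $\|\nabla F\|^2\lesssim n$ and $|\varepsilon_e|\lesssim t^2$. The argument for $r=2$ applies to both.
\end{proof}

Let $c:=\cB^{-1}(\mu_2,\dots,\mu_R)$ be the scaled cumulants of $x_e$, so that $c_2=\mu_2$ and $c_3=\mu_3$. Define
\begin{equation}\label{eq:cstar}
c_2^*:=c_2+c_2^2\,\E a_2,\qquad c_3^*:=c_3-d^{-1/2}c_3^2\,\E a_3,\qquad c_r^*:=c_r\quad(r\ge4).
\end{equation}

\begin{lemma}[Cumulants pass through the inverse]\label{lem:mean}
For $2\le r\le R$, we have $\E U_r=\cB_r(c^*)+O(1/d)$.
\end{lemma}

\begin{proof}
By \eqref{eq:omega}, the summand of $U_r$ differs from $\omega_e^r$ by $O(|\Sigma_{ij}|^{r+2})$, which has mean $O(\lambda_r^r/d)$. By Lemma~\ref{lem:pair} and H\"older's inequality, replacing $\omega_e$ by $x_e-q_e$ costs the same amount. Since $nd^{r/2-1}\lambda_r^r=1$, it suffices to show that the scaled $r$th moment of $x_e-q_e$ is $\cB_r(c^*)+O(1/d)$.

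We condition on $G_0$ and compute the cumulants of $q_e$. The formula for cumulants of products expresses the $k$th cumulant as a sum over a bounded number of connected bipartite multigraphs with $k$ edges. A vertex of degree $j$ carries the $j$th cumulant of $x_e$, an edge carries an entry of $G_0$, and the indices of the vertices are summed without restriction. Since $\E x_e=0$, all degrees are at least two. For $k=2,3$ there is only one such graph, and the scaled cumulants are
\begin{equation}\label{eq:c23}
c_2^2\,\frac1n\tr G_0^2\qquad\text{and}\qquad d^{-1/2}c_3^2\,\frac1n\sum_{l,l'}(G_0)_{ll'}^3 .
\end{equation}

Let $k\ge4$, and consider a graph with $V$ vertices. The product of the vertex cumulants is $O(p^Vd^{-k})$. By the theorem of Mingo and Speicher~\cite{MS}, the sum over the indices is at most $n^\nu\|G_0\|_{\rm op}^k$ in absolute value. Here $\nu=1$ if the graph is two-edge-connected, and otherwise $\nu$ is half the number of leaves in its tree of two-edge-connected components. As all degrees are at least two, each leaf contains at least two vertices and two edges. Hence $\nu\le V-1$ and $\nu\le\max\{1,k/4\}\le k/2-1$. The scaled contribution of the graph is thus
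\[
O(p^{V-1}d^{-k/2}n^\nu)=O(d^{\nu-k/2})=O(1/d).
\]

It remains to replace $G_0$ by $\Sigma$ in \eqref{eq:c23}. Pad $G$ and $G_0$ with zeros. On $\cG$, the matrix $\Sigma-G$ is bounded and has rank at most two, and the nuclear norm of $G-G_0$ is $O(\tr\Psi+\tr\Psi')=O(1)$. Therefore
\[
\tr G_0^2=\tr\Sigma^2+O(1),\qquad \sum_{l,l'}(G_0)_{ll'}^3=\sum_{l,l'}\Sigma_{ll'}^3+O(\sqrt n).
\]
The off-diagonal part of the last sum is $O(nd^{-1/2})$ in $L^1$ by \eqref{eq:entries}. Together with Lemma~\ref{lem:var}, this shows that the conditional scaled cumulants of $x_e-q_e$ are within $O(1/d)$ of $c^*$ in $L^1$. They are also uniformly bounded. Applying $\cB_r$ and taking expectations finishes the proof.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:sample}
Let $A\le m\le d$. Before the projection in Step 2,
\[
\E|\hat u_r-U_r|\lesssim\delta_r,\qquad \E|\hat a_2-a_2|\lesssim1/m,\qquad \E|\hat a_3-a_3|\lesssim n^{-1/2}.
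\]
\end{lemma}

\begin{proof}
We omit the superscript $(r)$. The inverse moments of the chi-square law show that $w_i=\Sigma_{ii}^{-r}+\xi_i$, where, given $X$, we have $\E\xi_i=0$, $\E\xi_i^2\lesssim1/m$ and $\E w_i^4\lesssim1$.

First, we condition on $X$ and the weights. Write $\zeta_e^s:=y_i^sy_j^s-\Sigma_{ij}$. Then
\begin{equation}\label{eq:hoeffding}
H_{ij}=\Sigma_{ij}^r+\sum_{k=1}^r\binom rk\Sigma_{ij}^{r-k}\binom{m_2}k^{-1}\sum_{|J|=k}\prod_{s\in J}\zeta_e^s .
\end{equation}
The covariance matrix $\Gamma$ of $(\zeta_e^s)_e$ has entries $\Gamma_{ee'}=\Sigma_{ii'}\Sigma_{jj'}+\Sigma_{ij'}\Sigma_{ji'}$ and spectral norm at most $\beta^2$. By Schur's inequality, its $k$th entrywise power has spectral norm at most $\beta^{2k}$. Different sets $J$ give orthogonal terms. Hence the $k$th term of \eqref{eq:hoeffding} contributes to $n^{-1}\sum_{i\ne j}w_iw_jH_{ij}$ a centered variable with conditional variance
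\[
O\Big(m^{-k}n^{-2}\sum_{i\ne j}w_i^2w_j^2\Sigma_{ij}^{2(r-k)}\Big).
\]
By \eqref{eq:entries}, the mean of this variance is $O(m^{-k}d^{k-r})$. The $k$th term therefore changes $\hat u_r$ by
\begin{equation}\label{eq:kth}
O\big(\delta_r(m/d)^{(r-k)/2}\big)\quad\text{in }L^2 .
\end{equation}

Next, we replace $w_i$ by $\Sigma_{ii}^{-r}$ in $d^{r/2-1}n^{-1}\sum_{i\ne j}w_iw_j\Sigma_{ij}^r$. The terms containing $\xi_i\xi_j$ are $O(1/m)$ in $L^1$ by \eqref{eq:entries}. The linear terms have the form $d^{r/2-1}n^{-1}\sum_ih_i\xi_i$ with $|h_i|\lesssim\sum_{j\ne i}|\Sigma_{ij}|^r$. Each $\xi_i$ is a centered even function of $(y_i^s)_s$, so its Hermite expansion starts in degree two. This gives $|\E[\xi_i\xi_j\mid X]|\lesssim\Sigma_{ij}^2/m$. Thus $\E(\sum_ih_i\xi_i)^2\lesssim nd^{2-r}/m$, and the linear terms are $O((nm)^{-1/2})$ in $L^2$. Both errors are $O(\delta_r)$, because $\delta_r\ge\delta_2=1/m$.

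Given $X$, the estimators $\hat a_2$ and $\hat a_3$ are unbiased. The first is a U-statistic whose kernel has bounded variance and whose first projection has variance $2\tr\Sigma^4/n^2$. Its variance is therefore $O(1/(mn)+1/m^2)$. The variance of $\hat a_3$ is $O(1/n)$ by the Gaussian Poincar\'e inequality.
\end{proof}

These lemmas give the accuracy of Algorithm~\ref{alg}.

\begin{theorem}[Estimation of the moments]\label{thm:moments}
Under Assumption~\ref{ass}, let $A\le m\le d$. Uniformly in $\pi\in\cP$, $D$ and $\psi$,
\[
\E|\hat\mu_r-\mu_r(\pi)|\lesssim\delta_r=\frac1d\Big(\frac dm\Big)^{r/2},\qquad 2\le r\le R .
\]
\end{theorem}

\begin{proof}
Take $L$ larger than the uniform bounds on $|\cB_r(c^*)|$, $a_2$ and $a_3$. By Lemmas~\ref{lem:var}--\ref{lem:sample}, the outputs of Step 2 estimate $\cB_r(c^*)$, $\E a_2$ and $\E a_3$ with mean errors $O(\delta_r)$, $O(\delta_2)$ and $O(n^{-1/2})$, respectively. If these exact values are used in Step 3, then \eqref{eq:cstar} shows that $\tilde c=c+O(1/d)$. Step 3 is triangular and Lipschitz on bounded sets, and it uses $\hat a_3$ only through $d^{-1/2}\hat a_3$. The claim follows from $1/d\le\delta_2\le\dots\le\delta_R$.
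\end{proof}

\section{Sample Complexity}\label{sec:complexity}

In this section, we prove that the rates of Theorem~\ref{thm:moments} cannot be improved. The main obstacle is that a change of $\pi$ may shift the variances of all $n$ variables, and a very small common shift is visible when $n$ is large. The standardized model removes this source of information.

In that model $\psi+\psi^2=t^2$, so the block $I+B_e(t)$ has determinant $1+\psi(t)$, and its inverse has unit diagonal. Consequently, in \eqref{eq:update},
\begin{equation}\label{eq:cancel}
T=I-(I+B_e(t))^{-1}\ \text{ has zero diagonal when }\ \Sigma_e=I\ \text{ and }\ x_e=0 .
\end{equation}

\begin{lemma}[Variances in the standardized model]\label{lem:bethe}
In the standardized model, $\E\sum_i(\Sigma_{ii}-1)^2\lesssim1$ uniformly in $\pi\in\cP$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, consider the model in which $\pi$ is replaced by $u\pi$ plus a mass $1-u$ at zero. Put $V(u):=\E\sum_l(\Sigma_{ll}-1)^2$ and $g(u):=\sqrt n\,\E(\Sigma_{11}-1)$. By exchangeability, $V=\sum_l\Var\Sigma_{ll}+g^2$. We also have $\sum_e\E\|\Sigma_e-I\|^2\lesssim n(V+1)$.

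Let $e=\{i,j\}$ and $x_e=0$. By \eqref{eq:update} and \eqref{eq:cancel}, $|T_{ii}|+|T_{jj}|\lesssim t^2\|\Sigma_e-I\|$, and
\begin{equation}\label{eq:diagchange}
\Sigma_{ll}-\Sigma'_{ll}=T_{ii}\Sigma_{li}^2+T_{jj}\Sigma_{lj}^2+2T_{ij}\Sigma_{li}\Sigma_{lj}.
\end{equation}
Thus \eqref{eq:ES} gives
\[
\sum_l\Var\Sigma_{ll}\lesssim\frac1{nd}\sum_e\E\|\Sigma_e-I\|^2+\frac1n\E\sum_{i,j,l}\Sigma_{li}^2\Sigma_{lj}^2\lesssim\frac Vd+1 .
\]
Since $d$ is large, $V\lesssim1+g^2$.

Differentiating the product measure gives $\sqrt n\,g'(u)=\sum_e\E[\tr\Sigma'-\tr\Sigma\mid x_e=0]$, where $t$ has the law of an entry at $u=1$. We sum \eqref{eq:diagchange} over $l$ and average over $t$ first. The average of $T_{ij}$ is $O(1/n)$, because $\E t=0$. After taking absolute values, removing the conditioning costs a factor of at most two. Hence
\[
\sqrt n\,|g'|\lesssim\frac1n\sum_e\E\big[\|\Sigma_e-I\|+|(\Sigma^2)_{ij}|\big]\lesssim\sqrt{n(V+1)} .
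\]
Therefore $|g'|\lesssim1+|g|$. Since $g(0)=0$, Gronwall's inequality bounds $g(1)$, and hence $V(1)$.
\end{proof}

To exhibit the orthogonality of the replacements, we use standard facts about Gaussian spaces \cite{Janson}. Fix $\Sigma\preceq\beta I$, and regard the sample as a matrix $y\in\R^{n\times m}$. For a square-integrable function $F$, let $\widehat F(z):=\E F(y+z)$. We denote the rows of $z$ by $z_i$ and its columns by $z^s$. For a power series $f=\sum_\alpha f_\alpha z^\alpha$ and a complex symmetric matrix $T$, put
\[
\|f\|_\beta^2:=\sum_\alpha\beta^{|\alpha|}\alpha!\,|f_\alpha|^2,\qquad
f_T(z):=\exp\Big(-\frac12\sum_{s=1}^m(z^s)^\top Tz^s\Big).
\]
Distinct monomials are orthogonal in this norm, although the variables $y_i^s$ are correlated.

\begin{lemma}\label{lem:fock}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $\E F^2\le\|\widehat F\|_\beta^2$.
\item[\rm(ii)] If $F$ is the likelihood ratio of the covariance $\Sigma'=\Sigma-\Sigma T\Sigma$ against $\Sigma$, then $\widehat F=f_T$.
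\item[\rm(iii)] If $\beta\|T\|_{\rm op}<1$, then $\|f_T\|_\beta^2=\det(I-\beta^2TT^*)^{-m/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_k:=\nabla^k\widehat F(0)$. The Hermite expansion gives
\[
\E F^2=\sum_k\frac1{k!}\big\langle F_k,(\Sigma\otimes I_m)^{\otimes k}F_k\big\rangle\le\sum_k\frac{\beta^k}{k!}\|F_k\|^2,
\]
which is (i). Both (ii) and (iii) factor over the observations, so we may take $m=1$. Then $\widehat F(z)$ is the mean of $\exp(z^\top\Sigma^{-1}y-z^\top\Sigma^{-1}z/2)$ under $\mathcal N(0,\Sigma')$, which equals $\exp(-z^\top Tz/2)$. The norm $\|\cdot\|_\beta$ is invariant under unitary changes of variables. Takagi's factorization therefore reduces (iii) to the identity $\sum_k\binom{2k}k(x/4)^k=(1-x)^{-1/2}$.
\end{proof}

Let $\PP_\pi$ be the law of the observations, averaged over $X$.

\begin{theorem}[Indistinguishability]\label{thm:tv}
Under Assumption~\ref{ass}, there is $C_0=C_0(\kappa)$ with the following property. Let $\pi,\pi'\in\cP$, $\Delta_r:=\mu_r(\pi')-\mu_r(\pi)$ and $m\le d/(4C_0)$. In the standardized model,
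\begin{equation}\label{eq:tv}
\TV(\PP_\pi,\PP_{\pi'})\lesssim d\sum_{r\ge2}|\Delta_r|\Big(\frac{C_0m}d\Big)^{r/2}+\frac1n .
\end{equation}
In the unit-diagonal model, the same bound holds with the $r$th term multiplied by $1+\sqrt n\,m^{-r/4}$.
\end{theorem}

\begin{proof}
Let $\varphi(y)\in[0,1]$ be a test, and let $h(u)$ be its mean when the law of the clusters is $(1-u)\pi+u\pi'$. For $X$ in $\cG$, let $L_{e,t}(y)$ be the likelihood ratio produced by replacing $x_e$ with $t$. Differentiating the product measure gives
\begin{equation}\label{eq:score}
h'(u)=\E[\ind_{\cG}\,\varphi S]+O(1/n),\qquad S:=p\sum_e\int L_{e,\theta/\sqrt d}\;{\rm d}(\pi'-\pi)(\theta).
\end{equation}
Here the contribution of $\cG^c$ is at most $nd\,\PP(\cG^c)$. We bound $\|\widehat S\|_\beta$ for a fixed $X$ in $\cG$.

By Lemma~\ref{lem:fock}(ii), $\widehat L_{e,t}=f_T$ with $T=T(t)$ from \eqref{eq:update}. In both models, $T(t)$ extends analytically to complex $t$ near zero. For $e=\{i,j\}$, the series $f_T$ involves only $z_i$ and $z_j$. We split it as
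\[
f_T=1+g_{e,i}(t)+g_{e,j}(t)+g_e(t),\qquad g_{e,i}(t):=\exp(-T_{ii}\,z_i\cdot z_i/2)-1,
\]
where $g_e(t)$ collects the monomials that involve both rows. A superscript $[r]$ denotes the coefficient of $t^r$.

On the disc $|t|\le(C_0m)^{-1/2}$ we have $\|T\|\lesssim(C_0m)^{-1/2}$, since $x_e$ also lies in this disc. For large $C_0$, Lemma~\ref{lem:fock}(iii) gives $\|f_T\|_\beta\lesssim1$ there. By Cauchy's estimate,
\begin{equation}\label{eq:mixed}
\|g_e^{[r]}\|_\beta\lesssim(C_0m)^{r/2}.
\end{equation}

For $g_{e,i}$ we use the larger disc $|t|\le\varrho:=(C_0m)^{-1/4}$. On it, $|T_{ii}|\lesssim\varrho^2$, and so $\|g_{e,i}(t)\|_\beta\lesssim\sqrt m\,|T_{ii}|\lesssim1$. In the standardized model, replacing $\Sigma_e$ by $I$ changes $T_{ii}$ by $O(\varrho^2\|\Sigma_e-I\|)$. Replacing $x_e$ by $0$ then changes it by $O(\varrho|x_e|)$. Thus \eqref{eq:cancel} gives $|T_{ii}|\lesssim\varrho\eta_e$, where $\eta_e:=\|\Sigma_e-I\|+|x_e|$. We conclude that
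\begin{equation}\label{eq:single}
\|g_{e,i}^{[r]}\|_\beta\lesssim(C_0m)^{r/4}\times
\begin{cases}1&\text{in the unit-diagonal model},\\ m^{1/4}\eta_e&\text{in the standardized model}.\end{cases}
\end{equation}
The constants in \eqref{eq:mixed} and \eqref{eq:single} do not depend on $r$.

The points $\theta/\sqrt d$ lie within half the radius of the smaller disc, so we may integrate the Taylor series term by term. Since $\Delta_0=\Delta_1=0$,
\begin{equation}\label{eq:series}
\widehat S=p\sum_{r\ge2}\Delta_rd^{-r/2}\Big(\sum_eg_e^{[r]}+\sum_i\sum_{e\ni i}g_{e,i}^{[r]}\Big).
\end{equation}
The series $g_e^{[r]}$ for different $e$ have no monomial in common. Hence the first sum in the parentheses has norm $O(n(C_0m)^{r/2})$. In the second sum, the terms with different $i$ are orthogonal. Its norm is therefore $O(n^{3/2}(C_0m)^{r/4})$ in the unit-diagonal model. In the standardized model, Lemma~\ref{lem:bethe} gives
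\[
\E\sum_i\Big(\sum_{e\ni i}\eta_e\Big)^2\le2n\sum_e\E\eta_e^2\lesssim n^2 .
\]
Since $r\ge2$, it follows that
\begin{equation}\label{eq:singlesum}
\E\,\ind_{\cG}\Big\|\sum_i\sum_{e\ni i}g_{e,i}^{[r]}\Big\|_\beta\lesssim n(C_0m)^{r/2}m^{-1/4}.
\end{equation}
By Lemma~\ref{lem:fock}(i), $|h'(u)|\le\E[\ind_{\cG}\|\widehat S\|_\beta]+O(1/n)$. We insert the bounds above, use $pn=d$, and integrate over $u\in[0,1]$.
\end{proof}

We can now prove the main result. Let $\cP_K(\gamma)$ be the set of laws in $\cP_K$ with exactly $K$ nonzero atoms, each of weight at least $\gamma$, whose distances from one another and from zero are at least $\gamma$. For a class $\mathcal C\subset\cP$, define
\[
\mathcal R(\mathcal C):=\inf_{\hat\pi}\ \sup_{\pi\in\mathcal C,\,D,\,\psi}\E\,W_1(\hat\pi,\pi).
\]

\begin{theorem}[Minimax rates]\label{thm:minimax}
Under Assumption~\ref{ass}, fix $K\ge2$ and a sufficiently small $\gamma>0$, and let $1\le m\le d/A$. Then
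\[
\mathcal R(\cP_K)\asymp\min\Big\{1,\Big(\frac{d^{1-1/K}}m\Big)^{1/2}\Big\},\qquad
\mathcal R(\cP_K(\gamma))\asymp\min\Big\{1,\frac{d^{K-1}}{m^K}\Big\}.
\]
The constants depend only on $\kappa$ and $K$, and on $\gamma$ in the second case. For $m\ge A$, both rates are attained by Algorithm~\ref{alg} with $R=2K$. If $n\le Md^{K-1}$, the same rates hold when the diagonal of $X$ is known to equal one, with constants depending also on $M$.
\end{theorem}

\begin{proof}
The two rates are $\min\{1,\delta_{2K}^{1/(2K)}\}$ and $\min\{1,\delta_{2K}\}$. The upper bounds are trivial for $m<A$. Otherwise, let $\varepsilon:=\max_{r\le2K}|\mu_r(\hat\pi)-\mu_r(\pi)|$. Step 4 and Theorem~\ref{thm:moments} give $\E\varepsilon\lesssim\delta_{2K}$.

We recall the interpolation argument of \cite{WY}. The supports of $\pi$ and $\hat\pi$ together contain at most $2K+1$ points. Consider a gap of length $\ell$ between two consecutive points. Take the polynomial of degree at most $2K$ that equals one at the points to the left of the gap and zero at the others. Its divided differences of order $k$ on consecutive points are at most $(2/\ell)^k$ in absolute value, so its coefficients are $O(\ell^{-2K})$. On this gap, the two distribution functions therefore differ by $O(\min\{1,\varepsilon\ell^{-2K}\})$. Multiplying by $\ell$ and summing over the gaps gives $W_1(\hat\pi,\pi)\lesssim\varepsilon^{1/(2K)}$. The first upper bound follows from Jensen's inequality.

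Next, consider the map from $K$ distinct nonzero atoms and their positive weights to $(\mu_1,\dots,\mu_{2K})$. Its Jacobian is nonsingular, because a polynomial of degree at most $2K$ with a root at zero and $K$ other double roots vanishes identically. With the atoms in increasing order, the map is also injective by the preceding paragraph. Hence its inverse is Lipschitz on the image of the compact set $\cP_K(\gamma)$. This gives the second upper bound.

For the lower bounds, fix $\pi_0\in\cP_K$ with $K$ nonzero atoms in $(-\kappa,\kappa)$ and positive mass at zero. By the inverse function theorem, for small $v>0$ there is $\pi_v\in\cP_K$ whose first $2K-1$ moments are those of $\pi_0$ and whose moment of order $2K$ is larger by $v$. These laws lie in $\cP_K(\gamma)$ when $\gamma$ is small. They satisfy $W_1(\pi_v,\pi_0)\asymp v$, and hence $|\Delta_r|\lesssim v$ for all $r$. In the standardized model, \eqref{eq:tv} gives
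\[
\TV(\PP_{\pi_0},\PP_{\pi_v})\lesssim v/\delta_{2K}+1/n .
\]
We take $v$ to be a small multiple of $\min\{1,\delta_{2K}\}$, so that this distance is at most $1/2$. Le Cam's two-point argument gives the second lower bound.

For the first lower bound, we fix $v$ and dilate both laws by a factor $\ell\le1$. Their $W_1$ distance is of order $\ell$, and \eqref{eq:tv} is $O(\ell^{2K}/\delta_{2K}+1/n)$. We take $\ell$ to be a small multiple of $\min\{1,\delta_{2K}^{1/(2K)}\}$.

In the unit-diagonal model, the additional factors for $r\ge2K$ are at most $1+\sqrt M$ when $m\ge d^{1-1/K}$. Smaller $m$ are covered because the minimax risk is nonincreasing in $m$.
\end{proof}

\begin{corollary}[Number of clusters]\label{cor:test}
Under Assumption~\ref{ass}, let $n\to\infty$ with $m\le d/A$. Fix $K\ge2$ and a sufficiently small $\varepsilon>0$. Consider testing $\pi\in\cP_K$ against $\{\pi\in\cP:W_1(\pi,\cP_K)\ge\varepsilon\}$.
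\begin{itemize}
\item[\rm(i)] The minimax sum of the two error probabilities tends to $0$ if $m/d^{1-1/(K+1)}\to\infty$, and to $1$ if $m/d^{1-1/(K+1)}\to0$.
\item[\rm(ii)] If $m\le d^{1-a}$ for a fixed $a>0$, then $\mathcal R(\cP)$ is bounded away from zero.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $\pi'\in\cP$ has the same first $2K+2$ moments as a law in $\cP_K$ with nonzero atoms $\theta_k$. Then $\theta^2\prod_k(\theta-\theta_k)^2$ has integral zero under $\pi'$, so $\pi'\in\cP_K$. The moment vectors of the two hypotheses thus form disjoint compact sets. Theorem~\ref{thm:moments} separates them when $\delta_{2K+2}\to0$.

Conversely, take $\pi_0$ as in the previous proof. Its $K+1$ atoms and weights locally parametrize the moments of orders $0,\dots,2K+1$. We can therefore add a small new atom and move the old atoms and weights so that these moments are unchanged. The resulting law has $K+2$ atoms, so it lies at a positive distance from $\cP_K$. By \eqref{eq:tv}, it cannot be distinguished from $\pi_0$ when $\delta_{2K+2}\to\infty$. This proves (i). For (ii), apply \eqref{eq:tv} to two distinct laws in $\cP$ with the same first $\lceil2/a\rceil$ moments.
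\end{proof}

\begin{remark}[Individual entries]\label{rem:entry}
On $\cG$, changing one entry $x_e$ changes $X$ by $O(d^{-1/2})$ in the Frobenius norm. The Kullback--Leibler divergence between the two laws of the sample is then $O(m/d)$. Thus, for $d^{1-1/K}\ll m\ll d$, the law $\pi\in\cP_K$ can be estimated consistently, while no method, including \eqref{eq:sdp}, can test which cluster contains a given entry asymptotically better than by guessing.
\end{remark}

\section{Exact Error at the Threshold}\label{sec:exact}

In this section, we identify the leading term of $S$ in the standardized model. Fix $r\ge3$, and let $n,m\to\infty$. With $\zeta_e^s=y_i^sy_j^s-\Sigma_{ij}$ as before, define
\[
N:=\frac{\sqrt{2\,r!}}{n\,m^{r/2}}\sum_e\ \sum_{J\subset\{1,\dots,m\},\,|J|=r}\ \prod_{s\in J}\zeta_e^s .
\]

\begin{lemma}\label{lem:clt}
In the standardized model, $N$ is bounded in $L^2$ and converges in law to $\mathcal N(0,1)$, uniformly in $\pi\in\cP$.
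\end{lemma}

\begin{proof}
Given $X$, the variable $N$ is centered with variance $(2+o(1))n^{-2}\sum_{e,e'}\Gamma_{ee'}^r$, which is bounded. By Lemma~\ref{lem:bethe}, the terms with $e=e'$ sum to $(1/2+o_{\PP}(1))n^2$. The other terms sum to $O(n\sum_{i\ne j}|\Sigma_{ij}|^r)$, which is $o_{\PP}(n^2)$ by \eqref{eq:entries}, since $r\ge3$. Hence the conditional variance tends to one in probability.

The transform $\widehat N$ is obtained by replacing $\zeta_e^s$ with $z_i^sz_j^s$, so $N$ belongs to the Gaussian chaos of order $2r$. The symmetric coefficient tensor of $\widehat N$ has entries $O(n^{-1}m^{-r/2})$. It is supported on the tuples of cells that enumerate a $2\times r$ subgrid of the $n\times m$ grid.

Flatten this tensor into a matrix by dividing its $2r$ positions into two nonempty groups. Split the matrix into a bounded number of pieces according to which positions share a grid row or a grid column. In each piece, the two groups share at least one grid row or column. Hence the largest number of nonzero entries in a matrix row, times the largest number in a matrix column, is at most $n^2m^r/\min\{n,m\}$. By Schur's test, every flattening has spectral norm $O(\min\{n,m\}^{-1/2})$.

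Passing to standard Gaussian coordinates multiplies the flattenings by bounded matrices. Their Frobenius norms are bounded and their spectral norms tend to zero, so all nontrivial contractions of the kernel of $N$ tend to zero. By the theorem of Nualart and Peccati~\cite{NP}, a sequence in a fixed chaos with this property and with variance tending to one is asymptotically standard normal. All the estimates are uniform in $\pi$.
\end{proof}

\begin{theorem}[Exact threshold]\label{thm:exact}
Consider the standardized model under Assumption~\ref{ass}. Let $r\ge3$, and let $\pi,\pi'\in\cP$ be fixed laws whose first $r-1$ moments agree and for which $\Delta_r\ne0$. If $n\to\infty$ and $d(m/d)^{r/2}\to\tau\in(0,\infty)$, then
\[
\TV(\PP_\pi,\PP_{\pi'})\to2\Phi(\sigma/2)-1,\qquad \sigma:=\frac{\tau|\Delta_r|}{\sqrt{2\,r!}} .
\]
The limit is attained by thresholding the statistic $\hat u_r$ of Step 1, computed from all $m$ observations with unit weights.
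\end{theorem}

\begin{proof}
The assumptions imply that $m\to\infty$ and $m/d\to0$. In \eqref{eq:series}, the terms of order above $r$ therefore tend to zero. So do the terms $g_{e,i}^{[r]}$, by \eqref{eq:singlesum}.

On the disc $|t|\le(C_0m)^{-1/2}$, the matrix $T$ differs from $\left(\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right)$ by $O(1/m+d^{-1/2})=o(m^{-1/2})$. By Lemma~\ref{lem:fock}(iii) and Cauchy's estimate, the map $T\mapsto f_T$ is $O(\sqrt m)$-Lipschitz in this range. Hence $g_e(t)=\exp(-t\,z_i\cdot z_j)-1+o(1)$ uniformly, and
\[
g_e^{[r]}=\frac{(-z_i\cdot z_j)^r}{r!}+o(m^{r/2})=(-1)^r\sum_{|J|=r}\prod_{s\in J}z_i^sz_j^s+o(m^{r/2})
\]
in the norm $\|\cdot\|_\beta$. The errors for different $e$ are orthogonal. By Lemma~\ref{lem:fock}(i), $\ind_{\cG}S=\pm\sigma N+o(1)$ in $L^1$, uniformly in $u$.

Let $\mathcal I:=\Phi'\circ\Phi^{-1}$. If $N_0$ is standard normal and $\varphi\in[0,1]$ has mean $h$, then $\E[\varphi N_0]\le\mathcal I(h)$. Thus \eqref{eq:score} and Lemma~\ref{lem:clt} give $|h'(u)|\le\sigma\mathcal I(h(u))+o(1)$ for any sequence of tests. The functions $h$ are equicontinuous, and each uniform limit satisfies $|(\Phi^{-1}\circ h)'|\le\sigma$ almost everywhere on $\{0<h<1\}$. It follows that
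\[
\limsup\TV(\PP_\pi,\PP_{\pi'})\le\max_x\{\Phi(x+\sigma)-\Phi(x)\}=2\Phi(\sigma/2)-1 .
\]

For the reverse inequality, we apply \eqref{eq:hoeffding} with $m_2=m$ and unit weights. The constant term gives $U_r+o_{\PP}(1)$, by Lemma~\ref{lem:bethe}, \eqref{eq:entries} and the Cauchy--Schwarz inequality. The terms with $1\le k<r$ are negligible by \eqref{eq:kth}. With Lemmas~\ref{lem:var} and~\ref{lem:mean}, we obtain
\[
\hat u_r=\cB_r(c^*)+(-1)^r\frac{\sqrt{2\,r!}}\tau\,N+o_{\PP}(1).
\]
In the same way, $a_2=1+U_2+o(1)$ in $L^1$. Hence $\E a_2=1+\mu_2+\mu_2^2\,\E a_2+o(1)$, and $\E a_2\to1/(1-\mu_2)$ under both laws. The two values of $\cB_r(c^*)$ therefore differ by $\Delta_r+o(1)$, which is asymptotically $\sigma$ standard deviations. Thresholding at their midpoint gives two error probabilities that both tend to $\Phi(-\sigma/2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

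We determined the number of observations needed to learn the hidden clusters of a sparse precision matrix in the random model of Assumption~\ref{ass}. For $K\ge2$ nonzero clusters, the critical sample size is $d^{1-1/K}$ for estimating their values and sizes, and $d^{1-1/(K+1)}$ for testing that there are no others. Neither depends on the dimension. The upper bounds come from statistics of pairs of variables, and the lower bounds from the orthogonality of single-entry replacements.

Our proofs use the fact that the entries are independent and identically distributed, and we make no claim about an arbitrary arrangement of the clusters. A natural next case is the block model used in the experiments of Lin et al.~\cite{LSTW}, where the law of an entry depends on hidden groups of variables. Another open question is the minimax rate when the diagonal is known and $n\gg d^{K-1}$, since the marginal variances may then carry additional information.

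\end{document}
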